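# Continuous Adaptive Rules Do Not Improve the Dimension-Free Worst Case of Memory Gradient Methods on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory gradient method combines the current gradient with $m$ earlier steps. This paper determines what adaptive choice of the coefficients can gain in the worst case over smooth convex functions of unrestricted dimension. For every memory and every number of iterations, a rule with positive step sizes that depends continuously on the history is no better than the best schedule fixed in advance. More generally, the best of $M$ such rules is no better than the best random choice among $M$ schedules. An arbitrary rule, even one that knows the objective, is no better than the best random schedule. For strongly convex functions and worst-case initial memory, a continuous time-invariant rule with values in a compact convex set of coefficients with positive step size is no better than the best constant coefficients. Such rules therefore need at least order $\kappa$ iterations per digit with two terms, and at least order $\kappa^{3/5}$ with three terms, where $\kappa$ is the condition number.

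**Keywords:** Nonlinear programming, memory gradient method, conjugate gradient method, adaptive step size, worst-case complexity, fixed point theorem

## 1. Introduction

We are concerned with the unconstrained problem
$$\min_x f(x), \tag{1}$$
where $f$ is convex with an $L$-Lipschitz gradient, and with the iteration
$$s_k=-\lambda_kg_k+\sum_{j=1}^m\beta_{k,j}s_{k-j},\qquad x_{k+1}=x_k+s_k,\qquad g_k=\nabla f(x_k). \tag{2}$$
For positive step sizes, the direction $d_k=s_k/\lambda_k$ is $-g_k$ plus a combination of $d_{k-1},\dots,d_{k-m}$. Thus $m=0$ is the gradient method, $m=1$ contains the conjugate gradient and heavy-ball methods, and $m=2$ is the three-term memory gradient method.

Miele and Cantrell [12] and Cragg and Levy [2] chose the coefficients by minimizing $f$ over a subspace. Later authors replaced this search by formulas. Sun and Liu [15], for instance, project the FR, PR and HS parameters onto intervals that guarantee descent. The hope behind such formulas is that reacting to the function makes the method faster. We ask how much any formula can gain in the worst case.

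Lower bounds for adaptive methods have been obtained for particular choices, such as the FR and PR formulas [3] and exact subspace search [10]. Other bounds cover all coefficients but require them to be fixed in advance. This is the case for the heavy-ball method with constant [7, 8] or time-varying [11] parameters, and for the optimality theorem for gradient reduction in [17]. In the other direction, Drori and Taylor [4] replace a search over all past gradients by fixed coefficients.

We prove three general equivalences, each of which preserves the memory $m$.

1. With positive step sizes, continuous rules have the same optimal worst-case error as predetermined schedules (Theorem 1).
2. Arbitrary rules have the same optimal worst-case error as random predetermined schedules (Theorem 2).
3. On strongly convex functions with worst-case initial memory, continuous time-invariant rules with suitably bounded values have the same optimal rate as constant coefficients (Theorem 3).

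In particular, lower bounds for fixed coefficients, including those just cited, extend to adaptive rules.

The proofs start from the observation, basic to performance estimation [5, 16], that the inner products produced by a fixed schedule form a convex set. Convexity is lost when the coefficients depend on these inner products. A fixed point argument nevertheless finds a function on which the rule selects a schedule for which that same function is hard. The conclusions resemble Bakhvalov's theorem on adaption in linear problems [1], and the second uses the minimax theorem in the manner of Yao [18]. To our knowledge, the three statements are new.

Section 2 describes the algorithm and its parameter rules. Section 3 treats a finite number of iterations, and Section 4 treats time-invariant rules. Section 5 gives an example in which the optimal errors in Theorems 1 and 2 differ.

## 2. The Memory Gradient Algorithm and Its Parameter Rules

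Fix $0\le\mu<L$, $m\ge0$ and $N\ge1$. Let $\mathcal F$ be the class of functions $f$ on real Hilbert spaces such that $f-\frac\mu2\|\cdot\|^2$ is convex, $\nabla f$ is $L$-Lipschitz, and $f$ has a minimizer. After a translation, $0$ is a minimizer and $f(0)=0$. Write $f_k=f(x_k)$.

Fix an error $E$ among $f_N$, $\|g_N\|^2$ and $\|x_N\|^2$. Fix also an initial size $I$, which is $\|x_0\|^2$ or, if $\mu>0$, may instead be $f_0$ or $\|g_0\|^2$. An *instance* is a pair $(f,x_0)$ with $f\in\mathcal F$ and $I\le1$. In each case $\|x_0\|$ is bounded over all instances.

**The memory gradient algorithm (MG):**

**Data:** An instance and nonempty sets $P_0,\dots,P_{N-1}\subset\mathbb R^{1+m}$. Set $s_j=0$ for $j<0$, and $k=0$.

**Step 1:** Choose $p_k=(\lambda_k,\beta_{k,1},\dots,\beta_{k,m})\in P_k$.

**Step 2:** Compute $s_k$ and $x_{k+1}$ by (2).

**Step 3:** Increase $k$ by one. Stop if $k=N$; otherwise return to Step 1.

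A *schedule* is an element $p$ of $\mathcal P=P_0\times\dots\times P_{N-1}$. Its error on an instance is denoted by $E(p;f,x_0)$. Define
$$V_M=\inf_{p^1,\dots,p^M\in\mathcal P}\ \inf_{\pi}\ \sup_{(f,x_0)}\ \sum_{i=1}^M\pi_iE(p^i;f,x_0),\qquad V_\infty=\inf_MV_M, \tag{3}$$
where $\pi$ ranges over probability vectors. Thus $V_1$ is the optimal worst-case error of a schedule, and $V_M$ is the optimal worst-case expected error of a random choice among $M$ schedules. Since some $\pi_i$ is at least $1/M$, we have $V_M\ge V_1/M$.

For continuous rules we make the following assumption.

**(A)** Each $P_k$ is a convex subset of $(0,\infty)\times\mathbb R^m$.

A *history* $H_k$ in $\mathbb R^n$ is a list $((x_j,g_j,f_j)_{j\le k},(p_j)_{j<k})$ produced by some schedule on some instance in $\mathbb R^n$. It is *regular* if $g_0,\dots,g_k$ are linearly independent. In that case $s_k\ne0$. The mean curvatures along the step,
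$$c_k'=\frac{\langle g_{k+1}-g_k,s_k\rangle}{\|s_k\|^2},\qquad c_k''=\frac{2(f_{k+1}-f_k-\langle g_k,s_k\rangle)}{\|s_k\|^2}, \tag{4}$$
then lie in $[\mu,L]$.

A *continuous rule* in $\mathbb R^n$ is a family of continuous maps
$$\Psi_k:\{\text{regular histories }H_k\}\times[\mu,L]^2\to P_k,\qquad 0\le k<N.$$
A *run* of the rule is an execution of (MG) in which every $H_k$ is regular and $p_k=\Psi_k(H_k,c_k',c_k'')$. The rule is *explicit* if it ignores $c_k',c_k''$. An explicit rule has at most one run on each instance.

**Remark.** A rule may use $k$, $N$, $\mu$, $L$, the minimizer and the minimum value. The FR, PR, HS, Barzilai–Borwein and Polyak formulas are continuous on regular histories. So are the truncated formulas of [15] with fixed $\Delta_1,\Delta_2$.

The dependence on (4) admits line searches. Let $\mu>0$, and let $d_k$ be a descent direction on every regular history, as in [15]. Exact line search is the rule
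$$\lambda_k=-\frac{\langle g_k,d_k\rangle}{c_k'\|d_k\|^2}.$$
For $m=1$ one may replace $-\langle g_k,d_k\rangle$ by $\|g_k\|^2$, so no descent hypothesis is needed. Similarly, for $0<\theta<1$, the rule $\lambda_k=-2(1-\theta)\langle g_k,d_k\rangle/(c_k''\|d_k\|^2)$ gives the largest step satisfying the Armijo inequality with parameter $\theta$. These rules also have at most one run.

The first lemma is the interpolation theorem of [16]. We include the proof because we need infinite families.

**Lemma 1.** *Let $(x_i,g_i,f_i)_{i\in J}$ be a family of triples in a Hilbert space that includes $(0,0,0)$. Put*
$$u_i=g_i-\mu x_i,\qquad y_i=x_i-\frac{u_i}{L-\mu},\qquad \psi_i=f_i-\frac\mu2\|x_i\|^2-\frac{\|u_i\|^2}{2(L-\mu)}.$$
*There is $f\in\mathcal F$ with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$ if and only if*
$$\psi_i\ge\psi_j+\langle u_j,y_i-y_j\rangle\qquad(i,j\in J). \tag{5}$$

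PROOF. For $\varphi=f-\frac\mu2\|\cdot\|^2$, condition (5) is a rearrangement of the standard inequality
$$\varphi(x_i)\ge\varphi(x_j)+\langle u_j,x_i-x_j\rangle+\frac{\|u_i-u_j\|^2}{2(L-\mu)}.$$
This proves necessity.

Conversely, let $\psi(y)=\sup_j\{\psi_j+\langle u_j,y-y_j\rangle\}$. This function is proper, closed and convex. By (5), $\psi(y_i)=\psi_i$ and $u_i\in\partial\psi(y_i)$. Its Moreau envelope
$$\varphi(x)=\min_y\Big\{\psi(y)+\frac{L-\mu}2\|x-y\|^2\Big\}$$
is convex with an $(L-\mu)$-Lipschitz gradient. For $x=x_i$ the minimum is attained at $y_i$, and $\nabla\varphi(x_i)=u_i$. Hence $f=\varphi+\frac\mu2\|\cdot\|^2$ has the required properties. □

Let $A=(p^i)_{i\in J}$ be a family of schedules, all applied to one instance. Their *data* $Y$ consist of all inner products among the vectors $x_k^i,g_k^i$ and of the values $f_k^i$, for $i\in J$ and $0\le k\le N$. Let $\mathcal D(A)$ be the set of data of all instances, with the product topology. The error of $p^i$ is a coordinate $E_i(Y)$ of $Y$.

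**Lemma 2.** *The set $\mathcal D(A)$ is convex and compact. If $J=\{1,\dots,M\}$, then:*

(i) *the map $A\mapsto\mathcal D(A)$ has a closed graph and is bounded on bounded sets;*

(ii) *some $Y\in\mathcal D(A)$ satisfies $E_i(Y)\ge V_M$ for all $i$.*

PROOF. An array $Y$ belongs to $\mathcal D(A)$ if and only if the following conditions hold:

- its array of inner products is positive semidefinite;
- the differences $x_0^i-x_0^j$ and the residuals of (2) have squared norm zero;
- the inequalities (5) hold after $(0,0,0)$ is adjoined;
- $I\le1$.

Necessity is clear. For sufficiency, realize the positive semidefinite array by vectors in a Hilbert space and apply Lemma 1.

The first condition is closed and convex. The others are linear in $Y$, with coefficients continuous in the schedules. Since $\|g\|\le L\|x\|$ and $0\le f(x)\le L\|x\|^2/2$, induction on $k$ bounds each coordinate of $Y$, uniformly for bounded schedules. Tychonoff's theorem gives compactness, and (i) follows as well. Finally, the minimax theorem gives
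$$\max_{Y\in\mathcal D(A)}\min_iE_i(Y)=\min_\pi\max_{Y\in\mathcal D(A)}\sum_i\pi_iE_i(Y)\ge V_M. \qquad\square$$

We shall also combine two instances $(f,x_0)$ and $(\tilde f,\tilde x_0)$. For $0<\delta<1$, put
$$F(x,\tilde x)=(1-\delta)f\Big(\frac{x}{\sqrt{1-\delta}}\Big)+\delta\tilde f\Big(\frac{\tilde x}{\sqrt\delta}\Big), \tag{6}$$
with starting point $(\sqrt{1-\delta}\,x_0,\sqrt\delta\,\tilde x_0)$. This is an instance. A schedule acts separately on its two components, so its error is $(1-\delta)E(p;f,x_0)+\delta E(p;\tilde f,\tilde x_0)$.

## 3. Worst-Case Analysis

We use the following consequence of the Kakutani–Glicksberg theorem [6], applied to the map $(p,Y)\mapsto\{\Phi(p,Y)\}\times\mathcal O(p)$.

**(FP)** Let $\mathcal K$ be a nonempty compact convex subset of a Euclidean space, and let $\mathcal Y$ be a finite or countable product of compact intervals. Let $\Phi:\mathcal K\times\mathcal Y\to\mathcal K$ be continuous. Let $\mathcal O:\mathcal K\rightrightarrows\mathcal Y$ have a closed graph and nonempty convex values. Then there are $p,Y$ with $p=\Phi(p,Y)$ and $Y\in\mathcal O(p)$.

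If $\Phi$ is given only on a closed subset, we extend it by Tietze's theorem followed by projection onto $\mathcal K$.

**Theorem 1.** *Suppose that (A) holds. Let $\Psi^1,\dots,\Psi^M$ be continuous rules in $\mathbb R^n$, where $n\ge(2M+1)(N+1)$, and let $0<\delta<1$. Then there is one instance in $\mathbb R^n$ on which each of the $M$ rules has a run with error at least $(1-\delta)V_M$. The constant $V_M$ cannot be increased.*

*In particular, the optimal dimension-free worst-case error of continuous rules equals the optimal worst-case error $V_1$ of schedules.*

PROOF. We first exclude irregular histories. Let $D$ be a diagonal matrix of order $N+1$ with distinct entries in $(\mu,L]$, and put $\tilde f(\tilde x)=\frac12\langle D\tilde x,\tilde x\rangle$. Choose $\tilde x_0$ with nonzero coordinates and $I\le1$.

Since all $\lambda_k$ are positive, every schedule produces $\tilde x_k=Q_k(D)\tilde x_0$ with a polynomial $Q_k$ of degree exactly $k$. Therefore $D\tilde x_0,\dots,D\tilde x_N$ are linearly independent. Call an instance *special* if it has the form (6), with this $(\tilde f,\tilde x_0)$ and with $f$ defined on $\mathbb R^{n-N-1}$. Every history on a special instance is regular.

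Next we confine the coefficients to compact convex sets $K_k^i\subset P_k$, defined by induction on $k$. Let $\mathcal Z_k^i$ be the set of histories $H_k$ produced on special instances with $p_j\in K_j^i$ for $j<k$. The first components of these histories are bounded and, by Lemma 1, are characterized by closed conditions. The second components depend continuously on the coefficients. Hence $\mathcal Z_k^i$ is a compact set of regular histories. Put
$$K_k^i=\operatorname{conv}\,\Psi_k^i\big(\mathcal Z_k^i\times[\mu,L]^2\big).$$
This set is compact, and it lies in $P_k$ by (A).

Let $\mathcal K=\prod_{i,k}K_k^i$. An element $A$ of $\mathcal K$ is a family of $M$ schedules. Define
$$\mathcal O(A)=\{Y\in\mathcal D(A):E_i(Y)\ge V_M\ \text{ for } i=1,\dots,M\}.$$
By Lemma 2, these sets are nonempty and convex, they lie in a common box $\mathcal Y$, and $\mathcal O$ has a closed graph.

Let $(A,Y)$ belong to this graph. The Gram matrix in $Y$ has order $2M(N+1)\le n-N-1$. Realize its vectors as the columns of its positive semidefinite square root, padded with zeros. These vectors depend continuously on $Y$. Lemma 1 provides a function $f$ on $\mathbb R^{n-N-1}$ that interpolates them and the values in $Y$. Let $F$ be the corresponding special instance.

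On $F$, the $i$th schedule of $A$ produces histories $H_k^i\in\mathcal Z_k^i$ and a pair of curvatures $c_k^i\in[\mu,L]^2$. These do not depend on the choice of the interpolant $f$. They are continuous in $(A,Y)$, because the steps are nonzero. Thus
$$\Phi(A,Y)=\big(\Psi_k^i(H_k^i,c_k^i)\big)_{i,k}$$
is a continuous map from the graph of $\mathcal O$ to $\mathcal K$.

By (FP), there is a pair with $Y\in\mathcal O(A)$ and $A=\Phi(A,Y)$. The latter equality says that, on $F$, the execution of the $i$th schedule is a run of $\Psi^i$. By (6), its error is at least $(1-\delta)E_i(Y)\ge(1-\delta)V_M$.

Finally, let $V>V_M$. By (3), there are $M$ schedules such that, on every instance, at least one has error below $V$. Schedules are continuous rules, so the constant is optimal. □

The next theorem needs no assumption on the rule or on the sets $P_k$.

**Theorem 2.** *Let $P_0,\dots,P_{N-1}$ be arbitrary nonempty sets. Then:*

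(i) *there is one instance in $\ell^2$ on which every schedule has error at least $V_\infty$, and*
$$\max_{(f,x_0)}\ \inf_{p\in\mathcal P}E(p;f,x_0)=V_\infty;$$

(ii) *if $\mathcal P$ is bounded, then for each $\delta>0$ there is a finite-dimensional instance on which every schedule has error at least $V_\infty-\delta$.*

*Consequently, no way of carrying out Step 1 has worst-case expected error below that of the best random schedules. This includes randomized rules and rules with complete knowledge of $f$.*

PROOF. Let $A$ be the family of all schedules, and consider the closed sets
$$C_p=\{Y\in\mathcal D(A):E_p(Y)\ge V_\infty\},\qquad p\in\mathcal P.$$
For any finitely many schedules, Lemma 2(ii) gives an instance on which all their errors are at least $V_\infty$. Applying all other schedules to that instance gives a point in the corresponding finite intersection of the sets $C_p$. Since $\mathcal D(A)$ is compact, all the sets $C_p$ have a common point.

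This gives the required instance in some Hilbert space. Its iterates and gradients depend continuously on $p$, so their closed span is separable. Restrict $f$ to this span, and add a summand $\frac L2\|\cdot\|^2$ on further coordinates if the span is finite-dimensional. We obtain an instance in $\ell^2$. The reverse inequality in (i) holds because an infimum does not exceed an average.

If $\mathcal P$ is bounded, induction in (2) shows that $E(p;f,x_0)$ is Lipschitz in $p$, uniformly over instances. Apply Lemma 2(ii) to a sufficiently fine finite net of $\mathcal P$, and realize the resulting finite Gram matrix. This proves (ii).

For the last assertion, note that every execution of (MG) uses some sequence $p\in\mathcal P$, however that sequence was selected. □

Theorem 2 covers backtracking, restart tests and the subspace searches of [2, 12], with no charge for trial evaluations. Theorem 1 gives a further bound when there are few discontinuous decisions.

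**Corollary 1.** *Suppose that (A) holds and $n\ge(2M+1)(N+1)$. Consider $M$ continuous rules, each having at most one run on any instance. If a method follows one of them on each instance in $\mathbb R^n$, then its worst-case error is at least $V_M\ge V_1/M$. The selection may be made during the run, by any test.*

PROOF. Use the instance of Theorem 1 and let $\delta\to0$. □

Thus $B$ binary decisions between continuous formulas can improve on the best schedule by a factor of at most $2^B$.

We record two transfers of known results. They are not used elsewhere in the paper.

**Corollary 2.** *Let $n\ge3(N+1)$.*

(i) *Let $m=1$, $\mu=0$, $N\ge2$ and $P_k=(0,\infty)\times[0,1)$. Every continuous rule has a run with $\|x_0\|\le1$ and*
$$f_N\ge \frac{cL}{N^{\alpha}\log N},\qquad \alpha=\frac{1+\sqrt5}2,$$
*where $c>0$ is absolute. Hence no such rule attains the order $N^{-2}$.*

(ii) *Let $\mu>0$ and let $m$ be arbitrary. No continuous rule with positive step sizes has a smaller worst-case ratio $\|g_N\|^2/\|g_0\|^2$ than the method ITEM-GG of [17].*

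PROOF. Ma and Zhang [11] prove the bound in (i) for every predetermined schedule with nonnegative step sizes and momenta in $[0,1)$. Vernimmen et al. [17] prove that ITEM-GG minimizes the worst-case ratio in (ii) among nonadaptive linear-span methods, and these include all schedules. Apply Theorem 1 with $M=1$. □

## 4. Time-Invariant Rules for Strongly Convex Functions

Many formulas in use apply the same expression at every iteration. We now compare them with constant coefficients. Let $\mu>0$ and $\kappa=L/\mu$, and let $\mathcal K$ be a nonempty compact convex subset of $(0,\infty)\times\mathbb R^m$. The set $\mathcal K$ may depend on $\mu$ and $L$ in any way.

Fix a window length $q\ge m$. The *record* at iteration $k$ consists of:

- the inner products among $x_j,g_j$ and the values $f_j$, for $k-q\le j\le k+1$, all divided by $\|x_k\|^2$;
- the coefficients $p_{k-q},\dots,p_{k-1}$.

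A *continuous time-invariant rule* is a continuous map $\Psi$ with values in $\mathcal K$, defined on the records whose points and steps are nonzero. A run satisfies (2) for $k\ge q$, with $p_k$ equal to the value of $\Psi$ at the $k$th record. The points $x_0,\dots,x_q$ and the coefficients $p_0,\dots,p_{q-1}$ are its *initial memory*. The FR, PR and HS formulas, with a continuous step formula and projected onto $\mathcal K$, are examples. The index $k+1$ again admits line searches.

For $p=(\lambda,\beta_1,\dots,\beta_m)\in\mathcal K$, a *$p$-sequence* is a sequence $(x_k)_{k\ge0}$ that satisfies (2) for $k\ge m$, with constant coefficients $p$ and some $f\in\mathcal F$. Put $\sigma_k=\sum_{j=0}^m\|x_{k+j}\|^2$. Let $\Gamma_k(p)$ be the supremum of $\sigma_k$ over $p$-sequences with $\sigma_0=1$.

Scaling gives $\Gamma_{k+l}\le\Gamma_k\Gamma_l$, and $\Gamma_1\le C$ on $\mathcal K$ for some constant $C$. As in [13], we use the uniform worst-case rate
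$$\rho(p)=\lim_k\Gamma_k(p)^{1/(2k)}=\inf_k\Gamma_k(p)^{1/(2k)},\qquad \rho_{\mathcal K}=\inf_{p\in\mathcal K}\rho(p).$$

Identify $\mathbb R^2$ with $\mathbb C$. For $z\ne0$, the points $x_k=z^k$ and gradients $g_k=hz^k$ satisfy (2) if and only if
$$\chi_h(z):=(z-1)\Big(z^m-\sum_{j=1}^m\beta_jz^{m-j}\Big)+\lambda hz^m=0. \tag{7}$$
The functions $\frac\mu2|x|^2$ and $\frac L2|x|^2$ show that $\rho(p)$ is at least the modulus of every root of $\chi_\mu$ and of $\chi_L$. These two polynomials cannot both equal $z^{m+1}$. By compactness, $\rho_{\mathcal K}>0$.

Let $\mathcal C(p)$ be the set of data of all $p$-sequences, now with $0\le k<\infty$. The proof of Lemma 2 shows that $\mathcal C(p)$ is a closed convex cone and that $p\mapsto\mathcal C(p)$ has a closed graph. The index shift $T$ is linear and continuous, and it maps $\mathcal C(p)$ into itself. Write $\sigma(Y)$ for the linear functional $\sigma_0$. For each coordinate $Y_\iota$ there is a constant $C_\iota$ such that
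$$|Y_\iota|\le C_\iota\,\sigma(Y)\qquad(p\in\mathcal K,\ Y\in\mathcal C(p)). \tag{8}$$

An eigenvector of $T$ is a self-similar trajectory. Such trajectories are used for particular methods in [7, 10, 14]. We construct approximate eigenvectors by the resolvent argument familiar from Krein–Rutman theory [9].

**Lemma 3.** *For $l\ge1$, the function $R_l(p)=(2\Gamma_l(p))^{1/l}$ is continuous on $\mathcal K$, with values in $[\rho_{\mathcal K}^2,2C]$. Let $\mathcal O_l(p)$ be the set of $Y\in\mathcal C(p)$ such that*
$$\sigma(Y)=1,\qquad Y-\frac{TY}{R_l(p)}\in\mathcal C(p),\qquad \sigma\Big(Y-\frac{TY}{R_l(p)}\Big)\le\frac2{\sqrt l}. \tag{9}$$
*Then $\mathcal O_l$ has nonempty convex values and a closed graph.*

PROOF. For fixed $f$ and fixed $x_0,\dots,x_m$ with $\sigma_0=1$, the number $\sigma_l$ is Lipschitz in $p$, with a constant independent of these choices. Hence $\Gamma_l$ is continuous. The bounds on $R_l$ follow from $\rho(p)^{2l}\le\Gamma_l(p)\le C^l$. Convexity and closedness of the graph are now immediate.

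Fix $p$ and put $R=R_l(p)$. Since $R>\rho(p)^2$, the series
$$w(G)=\sum_{k\ge0}R^{-k}\sigma(T^kG)$$
satisfies $\sigma(G)\le w(G)\le W\sigma(G)$ on $\mathcal C(p)$, for a least finite constant $W$. It follows that
$$w(TG)=R\big(w(G)-\sigma(G)\big)\le R(1-1/W)\,w(G).$$
Iterating this inequality gives
$$\tfrac12R^l=\Gamma_l(p)\le WR^le^{-l/W}\le W^2R^l/l.$$
Thus $W\ge\sqrt{l/2}$, and some $G\in\mathcal C(p)$ has $\sigma(G)=1$ and $w(G)\ge\sqrt l/2$. Put
$$Y=\frac1{w(G)}\sum_{k\ge0}R^{-k}T^kG.$$
By (8), this series converges in every coordinate, so $Y\in\mathcal C(p)$. We have $\sigma(Y)=1$ and $Y-TY/R=G/w(G)$. This proves (9). □

**Theorem 3.** *For every continuous time-invariant rule with values in $\mathcal K$, there are $f\in\mathcal F$ on $\ell^2$, an initial memory, and a run along which the coefficients are constant and*
$$\|x_k\|=r^k\|x_0\|>0\quad(k\ge0),\qquad r\ge\rho_{\mathcal K}.$$
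*Hence the optimal worst-case rate of these rules, over all initial memories, equals the optimal rate $\rho_{\mathcal K}$ of constant coefficients.*

PROOF. By (8), all normalized data lie in a product $\mathcal Y$ of compact intervals. Let $\mathcal E$ be the set of pairs $(p,Y)$ with $p\in\mathcal K$, $Y\in\mathcal C(p)$, $\sigma(Y)=1$, and $TY=RY$ for some $R\in[\rho_{\mathcal K}^2,2C]$. This set is compact.

For a pair in $\mathcal E$, we have $\|x_k\|^2=R^k\|x_0\|^2>0$ and $\|s_k\|^2=R^k\|s_0\|^2$. If $s_0$ were zero, (2) would give $g_m=0$ and hence $x_m=0$, which is impossible. So all points and steps are nonzero.

Let $\Phi(p,Y)$ be the value of $\Psi$ at the record of $Y$ at iteration $q$, with all earlier coefficients set equal to $p$. This map is continuous on $\mathcal E$. Extend it once to a continuous map $\mathcal K\times\mathcal Y\to\mathcal K$.

By Lemma 3 and (FP), for each $l$ there are $p^{(l)}$ and $Y^{(l)}$ with
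$$p^{(l)}=\Phi(p^{(l)},Y^{(l)}),\qquad Y^{(l)}\in\mathcal O_l(p^{(l)}).$$
Pass to a subsequence along which $(p^{(l)},Y^{(l)},R_l(p^{(l)}))$ converges to $(p,Y,R)$. By (8) and (9), $TY=RY$. Therefore $(p,Y)\in\mathcal E$ and $p=\Phi(p,Y)$.

Realize $Y$ in $\ell^2$ by Lemma 1. Because $TY=RY$, all its records are equal, and the rule returns $p$ at each of them. The sequence is thus a run, and $r=\sqrt R\ge\rho_{\mathcal K}$. The last assertion follows because constant maps are rules. □

To apply Theorem 3 to three-term methods, we need a bound for constant coefficients. We obtain it by adapting the polygonal trajectories of [7].

**Lemma 4.** *Let $m=2$, $\kappa\ge11$, $\varepsilon=4\kappa^{-3/5}$ and $r=(1-\varepsilon)/(1+\varepsilon)$. Then $\rho(p)\ge r$ for every $p\in\mathcal K$.*

PROOF. We may assume that all roots of $\chi_\mu$ and $\chi_L$ satisfy $|z|<r$. Substitute $z=r(1+s)/(1-s)$ and $\xi=(h-\mu)/(L-\mu)$. Then
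$$\frac{(1-s)^3\chi_h(z)}{\lambda(L-\mu)r^2}=as^3+bs^2+cs+d+\xi(1+s)^2(1-s), \tag{10}$$
with real $a,b,c,d$ independent of $h$.

For $\xi=0$ and $\xi=1$, this cubic has its roots in the open left half-plane. Its leading coefficient is positive, since $\chi_h(-r)<0$. The Routh–Hurwitz conditions give
$$a,b>1,\qquad c,d>0,\qquad ad<bc,\qquad (a-1)(d+1)<(b-1)(c+1).$$
In particular, $a<b(1+c)$.

The value $s=\varepsilon$ corresponds to $z=1$, and $\chi_0(1)=0$. Hence
$$a\varepsilon^3+b\varepsilon^2+c\varepsilon+d=\frac{(1+\varepsilon)^2(1-\varepsilon)}{\kappa-1}\le\frac2\kappa .$$
It follows that $b^2c\le8/(\kappa^3\varepsilon^5)=1/128$, and therefore $a\le6b/5$.

Let $\nu\ge4$ be the least integer with $\tau:=\tan(\pi/\nu)\le\sqrt a/(2b)$. The right side is less than $1$, so $\nu\ge5$. Since $\tan(\pi/(\nu-1))\le4/(\nu-1)\le2\tau$, minimality gives
$$\frac a{16b^2}\le\tau^2\le\frac a{4b^2}.$$
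Put $u=b\tau^2-d$ and $v=a\tau^2-c$. From $d/(b\tau^2)<c/(a\tau^2)\le16b^2c\le1/4$ we obtain
$$\tfrac34b\tau^2\le u\le b\tau^2,\qquad \tfrac34a\tau^2\le v\le a\tau^2<1.$$
Consequently,
$$u^2\le\tfrac14a\tau^2\le v,\qquad v+u^2\le\tfrac54a\tau^2\le\tfrac32b\tau^2\le2u,$$
that is,
$$|v-u|\le u-u^2. \tag{11}$$

Now take $s=\mathrm i\tau$, so that $z=re^{2\pi\mathrm i/\nu}$. The expression (10) vanishes for
$$\xi=\frac{u+\tau^2v+\mathrm i\tau(v-u)}{(1+\tau^2)^2}.$$
For $\zeta=\bar\xi(1-\xi)$, the bounds (11) and $0<v<1$ give
$$(1+\tau^2)^2\operatorname{Re}\zeta=u+\tau^2v-\frac{u^2+\tau^2v^2}{1+\tau^2}\ge|v-u|=\frac{(1+\tau^2)^2}{\tau}\,|\operatorname{Im}\zeta|.$$
Thus $\zeta$ lies in the sector $|\arg\zeta|\le\pi/\nu$. In particular, $\operatorname{Re}\zeta\ge0$, and $\operatorname{Re}(\zeta e^{2\pi\mathrm ij/\nu})\le\operatorname{Re}\zeta$ for every integer $j$.

Apply Lemma 1 to $x_k=z^k$ and $g_k=hz^k$, where $h=\mu+(L-\mu)\xi$. Here $u_k=(L-\mu)\xi z^k$ and $y_k=(1-\xi)z^k$. Choose the function values so that $\psi_k=\frac12\langle u_k,y_k\rangle$. Then
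$$\psi_k-\psi_j-\langle u_j,y_k-y_j\rangle\ge\frac{L-\mu}2\,(r^k-r^j)^2\operatorname{Re}\zeta\ge0 .$$
The inequalities involving the origin hold because $\operatorname{Re}\zeta\ge0$. By (7), $(z^k)$ is a $p$-sequence, so $\rho(p)\ge r$. □

**Corollary 3.** *Every continuous time-invariant rule with values in $\mathcal K$ has, for some $f\in\mathcal F$ on $\ell^2$ and some initial memory, a run with $\|x_k\|=r^k\|x_0\|>0$, where:*

(i) *$r\ge(\kappa-1)/(\kappa+1)$ if $m=0$;*

(ii) *$r\ge1-C_0/\kappa$ if $m=1$, with an absolute constant $C_0$;*

(iii) *$r\ge1-8\kappa^{-3/5}$ if $m=2$ and $\kappa\ge11$.*

PROOF. By Theorem 3, it suffices to bound $\rho_{\mathcal K}$. For (i), use the roots of $\chi_\mu$ and $\chi_L$. For (ii), Goujaud, Taylor and Dieuleveut [7] prove that each constant heavy-ball tuning either has a nonconstant cycle on some $f\in\mathcal F$ or has rate at least $1-C_0/\kappa$ on quadratics. Part (iii) follows from Lemma 4. □

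Thus no rule of this kind with at most three terms attains the accelerated rate $1-c/\sqrt\kappa$ from every initial memory, with an absolute constant $c>0$. Theorems 1 and 2 concern the standard start. We do not claim that the memory in Theorem 3 can be reached from that start, since a rule can use its previous coefficients as a counter and so imitate a schedule.

## 5. An Example

We show that $V_\infty<V_1$ can occur. Take
$$m=0,\quad N=1,\quad \mu=0,\quad L=1,\quad P_0=(0,\infty),\quad I=\|x_0\|^2,\quad E=\|g_1\|^2.$$

Fix a step $\lambda$ and start from $x_0=1$ on the line. The function $x^2/2$ gives $|g_1|=|1-\lambda|$. The Huber function with limiting slope $1/(1+\lambda)$ gives $|g_1|=1/(1+\lambda)$. The larger of these two numbers is at least $\sqrt2-1$. Hence
$$V_1\ge(\sqrt2-1)^2>0.171.$$

Now consider any instance with $g_0\ne0$ on which an exact line search step exists. Let $g'$ be the gradient after the unit step, and let $g''$ be the gradient after the exact step, so that $g''\perp g_0$. Put $t=\|g_0\|^2$ and $v=\min\{\|g'\|^2,\|g''\|^2\}$. We claim that $v\le1/6$, and may assume $v>0$.

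Let $\psi_0$ and $\psi'$ be the quantities of Lemma 1 at $x_0$ and $x_0-g_0$. The inequalities (5) give
$$\langle g_0,x_0\rangle\ge t+\psi_0,\qquad \langle g'',x_0\rangle\ge\|g''\|^2,$$
$$\langle g_0,g'\rangle\ge\psi_0-\psi'\ge\|g'\|^2,\qquad \psi'\ge\|g''\|^2-\langle g',g''\rangle .$$
The component of $g'$ orthogonal to $g_0$ therefore has squared norm at most $\|g'\|^2-\|g'\|^4/t$. Thus
$$2\langle g',g''\rangle\le\|g''\|^2+\|g'\|^2-\|g'\|^4/t,$$
and so $\psi_0\ge v+v^2/(2t)$. With $\tau=t/v$, Bessel's inequality yields
$$1\ge\|x_0\|^2\ge\frac{(t+\psi_0)^2}{t}+\|g''\|^2\ge v\Big(3+\tau+\frac2\tau+\frac1{\tau^2}\Big)\ge6v.$$
The last step uses $1+\tau(\tau-1)(\tau-2)>0$ for $\tau>0$. This proves the claim.

Combine the instance of Theorem 2 with $\tilde x^2/2$, $\tilde x_0=1$, by (6). On the resulting instance an exact step exists, and every step has error at least $(1-\delta)V_\infty$. Letting $\delta\to0$, we obtain
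$$V_\infty\le\frac16<(\sqrt2-1)^2\le V_1 .$$

In this setting, a random step size drawn without looking at the function beats every continuous rule in worst-case expected error. The discontinuous rule that keeps the better of the unit step and the exact step also beats the bound $V_1$ whenever the exact step exists. The size of the gap between $V_1$ and $V_\infty$ for large $N$ is not determined here, and our proofs do not construct the optimal schedules.
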